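# The Ring Loading Problem with Unsorted Demands: A Nearly Tight Trade-off between Passes and Memory

Claude

*Autonomous unpublished manuscript*

ABSTRACT *Myung's algorithm for the ring loading problem with integer demand splitting scans the demands in sorted order. We determine what is lost when they can only be scanned in an arbitrary given order. Consider a ring of $n$ nodes with polynomially bounded integer demands. For every fixed $p\ge2$, a randomized algorithm which finds the optimal load in $p$ passes needs $\Omega(n^{1+\varepsilon_p})$ bits of memory, where $\varepsilon_p=1/(3\cdot2^{p-2}-1)$, and $O(n^{1+\varepsilon_p}\log^2n)$ bits suffice. With $n\log^cn$ bits, for any fixed $c\ge3$, finding the optimal load or an optimal routing takes $\log\log n-\log\log\log n\pm O(1)$ passes. On a sorted list, one pass gives the optimal load.*

## 1. Introduction

An instance of the ring loading problem consists of an undirected ring with nodes $1,\dots,n$ and a set $K$ of demands. Demand $k$ asks for $r_k$ units of flow between nodes $o(k)<d(k)$, and no pair of nodes occurs twice. Under integer demand splitting, each demand is divided into two integral parts, one for each direction around the ring. We seek a routing whose largest link load is as small as possible, and we denote this optimal load by $z$.

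The problem comes from the sizing of SONET rings. Myung, Kim and Tcha [9] solved its fractional version by rerouting the demands one at a time. Myung [7] solved the integer version by a rerouting phase followed by a correction phase, and later obtained an $O(n|K|)$ algorithm [8]. Other exact methods are given by Frank [3] and Vachani et al. [12]. Wang [13] reduced the running time to $O(|K|)$ plus the time for sorting, so little remains to be gained in running time.

The rerouting phase of [7] is also economical in memory. Although there may be about $n^2/2$ demands, it keeps only the $n$ link loads and scans the demand list twice. However, the list must be sorted, with the origin as the first key, and Myung stresses the importance of this sequence. We ask how far any algorithm can dispense with it.

A *$p$-pass algorithm* reads the list of triples $(o(k),d(k),r_k)$ from beginning to end $p$ times. It may be randomized, and it must be correct with probability at least $2/3$ on every list. We measure its memory and do not restrict its running time. If a routing is required, each demand is written with its split to a write-only output. Demands are bounded by a fixed polynomial in $n$, a *word* has $O(\log n)$ bits, and logarithms are to base 2. Let

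$$\varepsilon_p=\frac1{3\cdot2^{p-2}-1},\qquad\text{so that}\qquad \varepsilon_2,\varepsilon_3,\varepsilon_4,\varepsilon_5,\ldots=\tfrac12,\tfrac15,\tfrac1{11},\tfrac1{23},\ldots$$

For large $n$ and $2\le p\le\log\log n$, we prove the following.

- Finding $z$ in $p$ passes requires $n^{1+\varepsilon_p}/2^{O(p)}$ bits (Theorem 5).
- With $O(n^{1+\varepsilon_p}\log n)$ words, $z$ can be found in $p$ passes, and an optimal routing in $p+2$ passes (Theorem 9).

The lower bound concerns the exact optimum and uses demands as large as $n^7$. We make no claim about approximation or about unit demands.

We know of no earlier multi-pass lower bound for ring loading. Upper bounds can be derived from work on Monge matrices, which describe the two-link cuts of a ring. Mukhopadhyay and Nanongkai [6] search such matrices in $O(\log n)$ passes with nearly linear memory. Kenneth-Mordoch and Krauthgamer [5] use $O(pn^{1+1/p})$ probes in $p$ rounds. Our results show that the exponent $1+1/p$ is optimal for $p=2$ and for no larger $p$. Raman and Vishkin [11] used random sampling to find row maxima in $O(\log\log n)$ parallel time. Thus a doubly logarithmic number of rounds is not new, and the contribution of our algorithm is the optimal exponent for each $p$.

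The closest lower bound is that of Assadi, Konrad, Naidu and Sundaresan [1], who obtained the exponent $1+1/(2^p-1)$ for maximal independent sets. Like them, we nest many small instances in a large one. Like Guha and McGregor [4], we order the input so that each pass uncovers one level. We also borrow the conditioning device and the cut-and-paste principle of Bar-Yossef et al. [2].

## 2. A family of hard instances for the ring loading problem

Link $l<n$ joins nodes $l$ and $l+1$, and link $n$ joins nodes $n$ and $1$. The clockwise path of demand $k$ is $L_k^+=\{l: o(k)\le l<d(k)\}$. A routing $\mathbf x$ sends an integral amount $x_k$ along this path and $r_k-x_k$ along the other. Let $g(\mathbf x,l)$ be the load of link $l$, and let $a(l)$ be its load when everything is routed clockwise.

A pair of links *separates* demand $k$ if exactly one of the two lies in $L_k^+$. Let $D(l,l')$ be the total demand separated by $l,l'$, with $D(l,l)=0$. Then

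$$g(\mathbf x,l)+g(\mathbf x,l')\ge D(l,l'),\tag{1}$$

with equality only if every unseparated demand avoids both links. For $\tau\in\{0,1\}$, let

$$u_\tau(l)=(a(l)+\tau)\bmod 2,\qquad D_\tau(l,l')=D(l,l')+u_\tau(l)+u_\tau(l').$$

A matrix $M$ is *supermodular* if all its mixed differences

$$\nabla M(\alpha,\beta)=M(\alpha,\beta)+M(\alpha+1,\beta+1)-M(\alpha,\beta+1)-M(\alpha+1,\beta)$$

are nonnegative, that is, if $-M$ is a Monge matrix.

Our construction has three steps. The first turns supermodular matrices into demands. The second builds such matrices from tables of small integers. The third fills the tables at random.

**From matrices to demands.** Let $M_1,\dots,M_P$ be supermodular integer $n_1\times n_2$ matrices whose entries are at most $H$ in absolute value, where $H$ is a positive integer. Assume that $P,n_1,n_2\ge2$ and $n\ge P(n_1+n_2)$. Mark links $\rho_1,\dots,\rho_{n_1},\gamma_1,\dots,\gamma_{n_2}$ in clockwise order, so that each segment between consecutive marked links has at least $P$ nodes.

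For $q=1,\dots,P$, the set $K_q$ consists of the following demands. Each joins the $q$th nodes of the two segments named.

- For $\alpha<n_1$ and $\beta<n_2$, a demand $\nabla M_q(\alpha,\beta)$ joins the segment after $\rho_\alpha$ and the segment after $\gamma_\beta$.
- For each $i$, a demand $3H+M_q(i,1)+M_q(i,n_2)-M_q(1,1)$ joins the two segments adjacent to $\rho_i$.
- For each $j$, a demand $3H+M_q(1,j)+M_q(n_1,j)-M_q(n_1,n_2)$ joins the two segments adjacent to $\gamma_j$.

Let $Z=6Hn^2$. A further set $K_0$ has a demand $Z$ between the two ends of each marked link. It also has a demand $Z$ between the first node after $\rho_{n_1}$ and the first node after $\gamma_{n_2}$. Finally, we double all demands and omit those of size zero. All node pairs used are distinct. Once the dimensions and $H$ are fixed, $K_0$ is fixed and $K_q$ depends only on $M_q$.

**From tables to matrices.** Fix $p\ge2$ and a real number $Q>1$. Let $P=p+4$, $\theta=1/(3\cdot2^{p-2})$, and

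$$m_h=\lceil Q^{2^{-h}}\rceil\quad(1\le h\le p-2),\qquad m_{p-1}=m_p=\lceil Q^\theta\rceil .$$

These numbers satisfy

$$(m_1\cdots m_h)\,m_h\ge Q\quad(1\le h\le p-2),\qquad (m_1\cdots m_{p-2})\,m_p^3\ge Q.\tag{2}$$

The rows are the strings $i=(i_1,\dots,i_p)$ with $0\le i_h<m_h$. The columns are the strings $j=(j_1,\dots,j_p)$ with $0\le j_h<2m_h$. Both are ordered lexicographically. Hence $n_1\le2^pQ^{1-\theta}$ and $n_2=2^pn_1$. We write $i_{<h}$ for $(i_1,\dots,i_{h-1})$.

Define scales $B_h$ and $R_h=2m_hB_h$ by

$$B_p=1,\qquad \Lambda=R_p^2,\qquad B_{p-1}=2P\Lambda,\qquad B_h=2PR_{h+1}\quad(h\le p-2).$$

Then $B_h\ge2PR_{h+1}$ for every $h<p$. For a cell $(i,j)$, let

$$I_h=\sum_{v\ge h}B_vi_v,\qquad J_h=\sum_{v\ge h}B_vj_v,\qquad E_h=J_h-I_h .$$

By downward induction, $0\le I_h,J_h<R_h$.

There are $P$ tables: the *shift tables* $s_1,\dots,s_{p-1}$ and the *bit tables* $Y_1,\dots,Y_5$. Each cell has an *address* in each table. In formulas about a cell, the name of a table stands for its entry at that address. Let $\sigma_h=B_hs_h$.

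| Table $T$ | Level | Address of $(i,j)$ | Entries | $f_T(i,j)$ |
|---|---|---|---|---|
| $s_h$ | $h$ | $(i_{<h},j_{<h})$ | $0,\dots,m_h-1$ | $2P(2\sigma_hE_h-\sigma_h^2)$ |
| $Y_q$, $q=1,2$ | $p$ | $(i,j_{<p})$ | $0,1$ | $2P\Lambda Y_q$ |
| $Y_q$, $q=3,4$ | $p$ | $(i_{<p},j)$ | $0,1$ | $2P\Lambda Y_q$ |
| $Y_5$ | $p+1$ | $(i,j)$ | $0,1$ | $Y_5$ |

The matrix of table $T$ is $M_T=-2E_1^2+f_T$. Its entries are at most $H=3PR_1^2$ in absolute value. The demand list begins with $K_0$. It continues with the demands of the tables in the order

$$Y_5,\ Y_4,\ Y_3,\ Y_2,\ Y_1,\ s_{p-1},\ \dots,\ s_1 .\tag{3}$$

**Filling the tables.** We define a distribution $\mathcal N$ in which all random choices are uniform and independent. Every entry of $s_1,\dots,s_{p-1}$ and $Y_5$ is random. Every address shared by $Y_1$ and $Y_2$ chooses one of these two tables as its *owner*. The owner's entry there is a random bit, and the other table's entry is 0. The same is done for $Y_3$ and $Y_4$.

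We also choose $\omega=(i^*,j_p^*)$, consisting of a random row and a random digit in $\{0,\dots,m_p-1\}$. The *target* cell $(i^*,j^*)$ is completed by

$$j_h^*=i_h^*+s_h[i^*_{<h},j^*_{<h}],\qquad h=1,\dots,p-1 .$$

Let $\alpha_T$ be the address of the target in table $T$. For $y\in\{0,1\}^5$, the distribution $\mathcal N_y$ is obtained from $\mathcal N$ by overwriting the target entry of $Y_q$ with $y_q$, for $q=1,\dots,5$. The hard instances are those of $\mathcal N_{11110}$ and $\mathcal N_{11111}$.

In these instances, $z$ reveals the target entry of $Y_5$. Informally, the order (3) lets pass $h$ learn the relevant entries of level $h$ only after the higher levels have gone by. Level $p+1$ is therefore never reached.

## 3. Proof of the lower bound

We use the theorem of Okamura and Seymour [10], specialized to rings. It states that an integral routing within nonnegative integer capacities exists if every cut has enough capacity and, at each node, the incident capacities and demands have an even sum. The values of $a$ on the two links at a node differ, modulo 2, by the total demand at that node. So the theorem takes the following form.

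**(OS)** *Let $c(l)$ be integers such that $c(l)-a(l)$ has the same parity for all $l$, and $c(l)+c(l')\ge D(l,l')$ for all $l,l'$, equal or not. Then some routing has $g(\mathbf x,l)\le c(l)$ for all $l$.*

The first lemma is a standard consequence; compare [3, 12].

**Lemma 1** *All values of $D_\tau$ are even, and $2z=\min_\tau\max_{l,l'}D_\tau(l,l')$. If all demands are even, then $2z=\max D$.*

Proof:
The values are even because $D(l,l')\equiv a(l)+a(l')\pmod 2$. For any routing, $g(\mathbf x,l)\equiv a(l)+\sum_k(r_k-x_k)\pmod2$. So for an optimal $\mathbf x$ there is a $\tau$ with $z-g(\mathbf x,l)\equiv u_\tau(l)$ for all $l$. Then $g(\mathbf x,l)\le z-u_\tau(l)$, and (1) gives $D_\tau\le2z$.

Conversely, if $\max D_\tau=2C$, then (OS) applies to $c=C-u_\tau$ and gives $z\le C$. If all demands are even, then $D_0=D$ and $D_1=D+2$. □

**Lemma 2** *The instance built from $M_1,\dots,M_P$ has demands at most $2Z$, and*

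$$z=3Z+6PH+2\max_{i,j}\sum_qM_q(i,j).$$

Proof:
Consider the demands before doubling. Those outside $K_0$ lie between $0$ and $6H$, so their total is less than $Z$. A pair $(\rho_i,\gamma_j)$ separates three demands of $K_0$, and any other pair separates at most two. Hence $D$ attains its maximum at a pair $(\rho_i,\gamma_j)$.

This pair separates the demand $\nabla M_q(\alpha,\beta)$ exactly when $\alpha<i,\ \beta<j$ or $\alpha\ge i,\ \beta\ge j$. These two groups of demands telescope to

$$M_q(i,j)-M_q(i,1)-M_q(1,j)+M_q(1,1)$$

and

$$M_q(i,j)-M_q(i,n_2)-M_q(n_1,j)+M_q(n_1,n_2).$$

The only other separated demands of $K_q$ are those at $\rho_i$ and $\gamma_j$. So $K_q$ contributes $2M_q(i,j)+6H$. After doubling, Lemma 1 gives the formula. □

**Lemma 3** *Every matrix $M_T$ is supermodular, whatever the entries of $T$.*

Proof:
Take two consecutive rows and two consecutive columns. Let $\Delta I$ and $\Delta J$ be the increments of $I_1$ and $J_1$. If only digit $p$ changes, the increment is 1. If the first digit to change is $v<p$, the increment is at least $B_v-R_{v+1}\ge B_v/2$. In particular, $\Delta I\ge B_{h-1}/2$ whenever $i_{<h}$ changes, and likewise for columns.

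The mixed difference of $-2E_1^2$ is $4\Delta I\Delta J$. It therefore suffices to show that $|\nabla f_T|\le4\Delta I\Delta J$.

For $Y_5$, we have $|\nabla f_T|\le2$. For $Y_1$ and $Y_2$, we have $\nabla f_T=0$ unless $j_{<p}$ changes. If it changes, then $|\nabla f_T|\le4P\Lambda=2B_{p-1}\le4\Delta J$. The tables $Y_3$ and $Y_4$ are symmetric. For $T=s_h$, note that $0\le\sigma_h\le R_h/2$, and distinguish three cases.

Case 1. Neither $i_{<h}$ nor $j_{<h}$ changes.
Then $\sigma_h$ is the same in all four cells. Since $E_h=J_h-I_h$, we get $\nabla f_T=0$.

Case 2. Exactly one of them changes, say $i_{<h}$.
Within each of the two rows, $\sigma_h$ is constant and $f_T$ increases by $4P\sigma_h\Delta J$. Hence

$$|\nabla f_T|\le2PR_h\Delta J\le B_{h-1}\Delta J\le2\Delta I\Delta J .$$

Case 3. Both change.
In each cell, $|2\sigma_hE_h-\sigma_h^2|\le\frac54R_h^2$. Hence

$$|\nabla f_T|\le10PR_h^2\le B_{h-1}^2\le4\Delta I\Delta J.\qquad\square$$

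**Lemma 4** *Under $\mathcal N_{11110}$ and $\mathcal N_{11111}$, the largest entry of $M=\sum_TM_T$ is congruent to $y_5$ modulo 2.*

Proof:
Let $\psi_h=(E_h-\sigma_h)^2-E_{h+1}^2$ for $h<p$. Summing the $P$ matrices gives

$$M=2P\Big(\Lambda(Y_1+Y_2+Y_3+Y_4)-E_p^2-\sum_{h<p}\psi_h\Big)+Y_5 .$$

We have $E_h-\sigma_h=B_h(j_h-i_h-s_h)+E_{h+1}$ and $B_h\ge2|E_{h+1}|$. So $\psi_h\ge0$ in every cell, and $\psi_h=0$ at the target. Since $E_p^2<\Lambda$, the target entry of $M$ is at least $2P(3\Lambda+1)$.

The only address where $Y_1=Y_2=1$ is that of the target, and the same holds for $Y_3,Y_4$. These two addresses together determine the cell. Thus every other cell has $Y_1+\dots+Y_4\le3$, and its entry is at most $6P\Lambda+1$. The maximum is therefore at the target, where $M\equiv y_5\pmod 2$. □

We can now prove the main result. Below, $\|\cdot\|$ denotes total variation distance.

**Theorem 5** *There is a constant $c_0$ such that the following holds for all large $n$ and all $2\le p\le\log\log n$. A $p$-pass algorithm which finds $z$ on all $n$-node instances with demands at most $n^7$ uses at least $2^{-c_0p}\,n^{1+\varepsilon_p}$ bits.*

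Proof:
Take $Q=(n/(2P4^p))^{1+\varepsilon_p}$. Since $(1+\varepsilon_p)(1-\theta)=1$, we have $P(n_1+n_2)\le n$. Also, $R_1\le(4P)^pn_1^2\le n^{2+o(1)}$. Hence the demands are at most $12Hn^2\le n^7$ for large $n$.

Suppose that the algorithm uses $S$ bits. By Lemmas 2, 3 and 4, it finds $y_5$ with probability at least $2/3$ on the equal mixture of $\mathcal N_{11110}$ and $\mathcal N_{11111}$. Fix its random bits so that this remains true.

Give each table to a player. In each pass the players act in the order (3), and the first also handles $K_0$. Each player runs the algorithm on the demands of its table and announces the memory contents. The resulting *transcript* has $pPS$ bits, and it is defined for every filling of the tables.

Any initial part of the transcript occurs exactly when each table is consistent with its own player's messages in that part. This condition is a product over the tables. Hence tables which are independent remain independent given that part. Moreover, the conditional distribution of such a table changes only when its own player speaks.

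We first work under $\mathcal N$ with all owners fixed. Then all entries of all tables are independent, and $\omega$ is independent of them. For a table $T$ of level $h$, let $\Pi_T$ be the transcript up to and including the $(h-1)$st message of its player. For $h=1$ it is empty. Let $\eta_T(\alpha)$ be the distance between the distribution of the entry $T[\alpha]$ given $\Pi_T$ and its prior distribution. This is a function of $\Pi_T$ and the owners. Put $\delta=\sqrt{pPS/Q}$.

**Claim 1** *For every choice of owners and every table $T$ of level $h$,*

$$\mathrm E\,\eta_T(\alpha_T)\le(h-1)\delta .$$

Proof:
Write $\mathrm I$ for mutual information. By Pinsker's inequality and the independence of the entries,

$$\mathrm E\sum_\alpha\eta_T(\alpha)^2\le\sum_\alpha \mathrm I(T[\alpha];\Pi_T)\le \mathrm I(T;\Pi_T)\le pPS .$$

Call a random address $\alpha'$ *spread* if, given $\Pi_T$, it takes each value with probability at most $1/Q$. For a spread address, the Cauchy–Schwarz inequality gives

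$$\mathrm E\,\eta_T(\alpha')\le\delta.\tag{4}$$

The target address in $Y_5$ determines $\omega$, which is independent of the transcript. By (2), this address is spread, and the claim holds for $Y_5$.

For the other tables we use induction on $h$. The case $h=1$ is trivial. Let $2\le h\le p$ and $T'=s_{h-1}$. Since $T'$ follows $T$ in (3), its player has sent exactly $h-2$ messages in $\Pi_T$. So $T'$ has the same distribution given $\Pi_T$ as given $\Pi_{T'}$. Given $\Pi_T$, it is also independent of $\omega,s_1,\dots,s_{h-2}$, and these determine $\alpha_{T'}$.

The address $\alpha_T$ is a function of $\omega,s_1,\dots,s_{h-2}$ and $T'[\alpha_{T'}]$. Let $\alpha'$ be the address obtained when this last entry is replaced by a fresh uniform digit. Since $0\le\eta_T\le1$, the preceding paragraph gives

$$\mathrm E\,\eta_T(\alpha_T)\le \mathrm E\,\eta_T(\alpha')+\mathrm E\,\eta_{T'}(\alpha_{T'}).$$

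The address $\alpha'$ determines $i^*_{<h}$ and the fresh digit. If $h=p$, it also determines one of $i_p^*$ and $j_p^*$. All these digits are uniform, mutually independent, and jointly independent of $\Pi_T$. By (2), $\alpha'$ is spread. Now (4) and the induction hypothesis prove the claim. □

From now on the owners are random again. Let $\Pi=\Pi_{Y_5}$, which ends with the first message of the last pass. Let $V$ consist of $\Pi$, $\omega$, the shift tables, and the owners of all addresses other than the two target addresses of level $p$. Let $\mu_y$ be the distribution of $V$ under $\mathcal N_y$. We write $\mathbf 1_q$ for the $q$th unit vector.

**Claim 2** *For $q=1,\dots,5$, we have $\|\mu_0-\mu_{\mathbf 1_q}\|\le96p\delta$.*

Proof:
Choose $q_1\in\{1,2\}$ and $q_2\in\{3,4\}$ so that $q\in\{q_1,q_2,5\}$. Condition $\mathcal N$ on the event $O$ that $Y_{q_1}$ and $Y_{q_2}$ own the two target addresses. This event has probability $1/4$, and it is independent of $\omega$, the shift tables and the other owners.

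Given $O$, the vector $y$ of target bits is uniform over the eight vectors supported in $\{q_1,q_2,5\}$. Given $O$ and $y$, the variable $V$ has distribution $\mu_y$. Let $\bar\mu$ be the average of these eight distributions.

Given $O$ and $V$, the bit tables are independent. Each of the players of $Y_1,\dots,Y_4$ has sent exactly $p-1$ messages in $\Pi$. So the conditional distribution of $y$ is within distance $\sum_T\eta_T(\alpha_T)$ of uniform, where $T$ runs over $Y_{q_1},Y_{q_2},Y_5$.

Now compute the distance between the joint distribution of $(y,V)$ and the product of its marginals, first by conditioning on $y$ and then by conditioning on $V$. With Claim 1, this gives

$$\frac18\sum_y\|\mu_y-\bar\mu\|\le \mathrm E\Big[\sum_T\eta_T(\alpha_T)\,\Big|\,O\Big]\le4\cdot3p\delta .$$

Both $0$ and $\mathbf 1_q$ are among the eight vectors, so the triangle inequality proves the claim. □

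**Claim 3** *For every $y\in\{0,1\}^5$, we have $\|\mu_0-\mu_y\|\le\sum_{q:\,y_q=1}\|\mu_0-\mu_{\mathbf 1_q}\|$.*

Proof:
The part of $V$ other than $\Pi$ has the same distribution for all $y$. Given that part, the five bit tables are independent under $\mathcal N_y$, and the distribution of $Y_q$ depends on $y$ only through $y_q$. By the product property of transcripts, there are nonnegative functions $\phi_0,\dots,\phi_5$ with

$$\mu_y(v)=\phi_0(v)\prod_{q=1}^5\phi_q(v,y_q).$$

Wherever $\mu_0>0$, it follows that $\mu_y/\mu_0=\prod_{q:\,y_q=1}\mu_{\mathbf 1_q}/\mu_0$. Nonnegative numbers $\xi_q$ satisfy $(1-\prod\xi_q)^+\le\sum(1-\xi_q)^+$. The claim follows because $\|\mu_0-\mu_y\|=\mathrm E_{\mu_0}(1-\mu_y/\mu_0)^+$. □

Claims 2 and 3 give

$$\|\mu_{11110}-\mu_{11111}\|\le9\cdot96p\delta=864p\delta .$$

The player of $Y_5$ does not speak after $\Pi$. So the output is a function of $V$ and $Y_1,\dots,Y_4$, and the distribution of these four tables given $V$ does not depend on $y_5$. The two output distributions are therefore within distance $864p\delta$.

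Success probability $2/3$ requires distance at least $1/3$. Hence $S\ge Q/(2592^2p^3P)$. Since $1+\varepsilon_p\le3/2$, this is at least $2^{-c_0p}n^{1+\varepsilon_p}$ for a suitable constant $c_0$. □

**Corollary 6** *The bound of Theorem 5 also holds for the optimal load under fractional splitting. Up to an additive $O(n\log n)$ bits, it holds for algorithms which output an optimal routing.*

Proof:
The hard instances have even demands, and (1) holds for fractional routings. By Lemma 1, their fractional and integer optima coincide. An algorithm which outputs a routing can also accumulate its loads in $n$ further words, and so it finds $z$. □

## 4. An algorithm which attains the exponent

Let $w(i,j)$ be the total of the demands with $o(k)\le i$ and $d(k)>j$. Note that $a(i)=w(i,i)$. For links $i,j$, define

$$\Phi_\tau(i,j)=a(i)+u_\tau(i)+a(j)+u_\tau(j)-2w(i,j).$$

Then $\Phi_\tau(i,j)=D_\tau(i,j)$ for $i\le j$, and $\Phi_\tau(i,j)\le D_\tau(i,j)$ for $i>j$. Each demand contributes to $w$ the product of a nondecreasing function of $i$ and a nonincreasing function of $j$. Hence $\Phi_\tau$ is supermodular. By Lemma 1, it is enough to find the row maxima of $\Phi_0$ and $\Phi_1$.

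If the list is sorted by origin, one pass and $O(n)$ words give $z$. Indeed, once the demands with $o(k)\le i$ have been read, $n$ counters hold $w(i,\cdot)$. For each $j$ and $\tau$, we keep the largest value of $a(i)+u_\tau(i)-2w(i,j)$ seen so far. At the end we add $a(j)+u_\tau(j)$.

In arbitrary order, one pass can evaluate any set of entries chosen before the pass, using $O(1)$ counters for each. We call this a *round* of *probes*. We now describe how to find the row maxima of a supermodular integer $n\times n$ matrix $M$ in $p$ rounds.

Replace $M(i,j)$ by $(n+1)M(i,j)+j$, so that no row has ties. Repeat the last row until there are $N=2^m-1$ rows, where $n\le N<2n$. Arrange the rows in a complete binary search tree. Let $\Gamma(i)$ be the interval of rows in the subtree rooted at $i$, and let $\lambda(i)=|\Gamma(i)|$. Then $\sum_i\lambda(i)\le mN$.

Let $e_h=3\cdot2^{p-2-h}-1$ for $0\le h\le p-2$. Thus $e_0=1/\varepsilon_p$, $e_{h-1}=2e_h+1$ and $e_{p-2}=2$. Put

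$$t=\lceil N^{\varepsilon_p}\rceil,\qquad b_h=t^{e_h}\quad(1\le h\le p-2),\qquad b_{p-1}=1 .$$

After round $h$, each column $j$ has a *position* $\pi_h(j)$. This is a row which estimates where column $j$ holds the row maximum. In round $h$, column $j$ is *near* row $i$ if

$$|\pi_{h-1}(j)-i|\le4tb_h\lambda(i).$$

**Algorithm Row Maxima;**

**begin**
&emsp;**for** each column $j$ **do** $\pi_0(j):=$ the root;
&emsp;**for** $h=1,\dots,p-1$ **do**
&emsp;**begin**
&emsp;&emsp;[Round $h$]
&emsp;&emsp;select each near pair $(i,j)$ independently with probability $1/b_h$;
&emsp;&emsp;probe the selected pairs and, if $h>1$, all $(i,j)$ with $i$ on walk $h-1$ of column $j$;
&emsp;&emsp;**for** each row $i$ with a selected pair **do**
&emsp;&emsp;&emsp;let its *leader* be the selected column with the largest entry in row $i$;
&emsp;&emsp;[Walk $h$]
&emsp;&emsp;**for** each column $j$ **do**
&emsp;&emsp;&emsp;descend from the root, going left at a row which has a leader greater than $j$ and right otherwise, and let $\pi_h(j)$ be the leaf reached;
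&emsp;**end;**
&emsp;[Round $p$]
&emsp;probe all $(i,j)$ with $i\in C_{p-1}(j)$, and report the largest probed entry in each row;
**end;**

It remains to define the candidate sets $C_h(j)$. Let $C_0(j)$ be the set of all rows. A row $i$ on walk $h$ of column $j$ is *safe* if, in round $h$, column $j$ is near $i$ and row $i$ has a leader $j'$ with $M(i,j')>M(i,j)$. If the walk has a first unsafe row $i$ and $\Gamma(i)$ meets $C_{h-1}(j)$, let $C_h(j)=\Gamma(i)$. Otherwise let $C_h(j)=\emptyset$. A nonempty $C_h(j)$ contains $\pi_h(j)$.

For $h\le p-2$, round $h+1$ supplies the entries needed to compute $C_h(j)$. Thus each walk is checked in the same round in which its position is used, and checking costs no extra round. Round $p-1$ probes all near pairs, so $C_{p-1}(j)$ is known before round $p$. Apart from $O(N)$ words, only the probes of the current round need to be stored.

## 5. Proof of the correctness and memory bound of the algorithm

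Let $W(j)$ be the set of rows whose maximum lies in column $j$.

**Lemma 7** *For all $h$ and $j$, $W(j)\subseteq C_h(j)$. Hence Algorithm Row Maxima always reports the true maxima.*

Proof:
Let $i$ be a safe row with leader $j'$. If $j'>j$, supermodularity gives $M(i',j')>M(i',j)$ for all $i'\ge i$. Then $W(j)$ lies to the left of $i$, and the walk goes left. If $j'<j$, then similarly $W(j)$ lies to the right of $i$, and the walk goes right.

It follows that $W(j)\subseteq\Gamma(i)$ for the first unsafe row $i$. It also follows that $W(j)=\emptyset$ if every row of the walk, including the leaf, is safe. Finally, if $\Gamma(i)$ misses $C_{h-1}(j)$, then $W(j)=\emptyset$ by induction on $h$. □

**Lemma 8** *For large $n$ and $2\le p\le\log\log n$, with probability at least $19/20$ no round makes more than $100mNt$ probes.*

Proof:
Rows at one depth of the tree have a common value of $\lambda$ and are spaced $\lambda+1$ apart. So in round $h<p$, a column is near at most $m(8tb_h+1)$ rows. The expected number of selected pairs is therefore at most $9mNt$. By the Chernoff bound, the number exceeds $18mNt$ with probability at most $\exp(-3mNt)$. Checking the previous walks takes at most $mn$ further probes.

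For the last round, let $U_h=\sum_j|C_h(j)|$. Condition on the rounds before round $h$, and consider the columns with $C_h(j)=\Gamma(i)\ne\emptyset$.

Case 1. Column $j$ is near $i$.
Then no selected column has a larger entry in row $i$. For the $v$th best near column of row $i$, this happens with probability $(1-1/b_h)^{v-1}$. So the expected number of such columns in row $i$ is at most $b_h$. Their expected contribution to $U_h$, summed over all rows, is at most $b_h\sum_i\lambda(i)\le b_hmN$.

Case 2. Column $j$ is not near $i$.
The interval $C_{h-1}(j)$ contains $\pi_{h-1}(j)$ and meets $\Gamma(i)$, whose midpoint is $i$. Therefore

$$4tb_h\lambda(i)<|\pi_{h-1}(j)-i|\le|C_{h-1}(j)|+\lambda(i)/2 .$$

This gives $|C_h(j)|\le|C_{h-1}(j)|/(2tb_h)$.

Together the two cases yield

$$\mathrm E\,U_h\le b_hmN+\frac{\mathrm E\,U_{h-1}}{2tb_h}.$$

We have $U_0=nN\le Nt^{e_0}$ and $e_{h-1}=2e_h+1$. By induction, $\mathrm E\,U_h\le2mNt^{e_h}$ for $h\le p-2$. Since $e_{p-2}=2$ and $b_{p-1}=1$, we get $\mathrm E\,U_{p-1}\le2mNt$. By Markov's inequality, round $p$ exceeds $100mNt$ probes with probability at most $1/50$. A union bound over the rounds finishes the proof. □

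**Theorem 9** *Let $n$ be large, let $2\le p\le\log\log n$, and let the demands be polynomially bounded. A randomized algorithm with $O(n^{1+\varepsilon_p}\log n)$ words finds $z$ in $p$ passes and outputs an optimal routing in $p+2$ passes. It reports failure with probability at most $1/5$ and is otherwise correct.*

Proof:
Run Algorithm Row Maxima simultaneously on $\Phi_0$, $\Phi_1$ and their transposes. Report failure if a round would exceed the bound of Lemma 8. Lemmas 1, 7 and 8 prove the statement about $z$.

For the routing, take a $\tau$ which attains the minimum in Lemma 1, and let $c=z-u_\tau$. Define the slack

$$\kappa(l,l')=c(l)+c(l')-D(l,l')=2z-D_\tau(l,l').$$

It is even and nonnegative. The maxima already found give links $l_1\le l_2$ with $\kappa(l_1,l_2)=0$. The larger of the maxima of row $l$ and column $l$ of $\Phi_\tau$ also gives, for each link $l$, a link $\hat l$ minimizing $\kappa(l,\cdot)$. As in the second phase of [7], we use pairs without slack to fix the routes of demands.

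Let $A=\{l:l_1<l<l_2\}$. For $l\le l'$ in $A$, supermodularity gives

$$\kappa(l,l')\ge\kappa(l,l_2)+\kappa(l_1,l').\tag{5}$$

So if $l$ and $\hat l$ both lie in $A$, we may replace $\hat l$ by $l_2$ when $\hat l\ge l$, and by $l_1$ otherwise. We thus assume that $\hat l\notin A$ for all $l\in A$. Let $c'(l)=c(l)-\kappa(l,\hat l)$ for $l\in A$, and let $c'(l)=c(l)$ elsewhere.

**Claim 4** *Some routing has $g(\mathbf x,l)\le c'(l)$ for all $l$.*

Proof:
The parities of $c$ are unchanged. The cut inequality for a pair with at most one link in $A$ follows from the choice of $\hat l$. For two links of $A$, equal or not, it follows from (5). Hence (OS) applies. □

Every such routing is optimal. It satisfies (1) with equality for the pair $(l_1,l_2)$ and for each pair $(l,\hat l)$ with $l\in A$. A demand which one of these pairs fails to separate must avoid that pair, so its route is forced. Call the other demands *free*.

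**Claim 5** *There are at most $n$ free demands.*

Proof:
A free demand is separated by $(l_1,l_2)$. So it has an inner end in $\{l_1+1,\dots,l_2\}$ and an outer end elsewhere. Suppose that two free demands have the same outer end and inner ends $v<v'$. The clockwise path from $v$ to $v'$ lies in $A$. It therefore contains the link $l=v$ but not $\hat l$. Hence $v$ and $v'$ lie on different sides of the pair $(l,\hat l)$, and this pair cannot separate both demands. So the outer ends of the free demands are distinct. □

In pass $p+1$, we accumulate the loads of the forced demands and store the free demands. By Claim 4, the free demands can be routed within the remaining capacity. Such a routing can be found in $O(n)$ words, by exhaustive search if necessary. Pass $p+2$ writes out the split of every demand. □

**Corollary 10** *Fix $c\ge3$, and allow demands up to $n^7$. For randomized algorithms with $n\log^cn$ bits of memory, the least number of passes needed to find the optimal load is*

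$$\log\log n-\log\log\log n\pm O(1).$$

*The same holds for producing an optimal routing.*

Proof:
We have $2^{-p}\le\varepsilon_p\le2^{1-p}$. Suppose that $p$ passes suffice, where $2\le p\le\log\log n$. Theorem 5 and Corollary 6 give $n^{2^{-p}}\le(\log n)^{O(1)}$. Hence $2^p=\Omega(\log n/\log\log n)$, which is the lower bound.

Conversely, let $p=\lceil\log\log n-\log\log\log n\rceil+2$. Then $n^{\varepsilon_p}\le\sqrt{\log n}$. The algorithm of Theorem 9 uses at most $p+2$ passes and $O(n\log^{5/2}n)$ bits. □
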